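# A ONE-CELL PROOF OF THE INTERMEDIATE DENSITY PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider grouping data cells into blocks, not necessarily connected, so as to maximize the marginal likelihood of a model with one event rate per block. The intermediate density property of Jackson, Scargle and coauthors says that an optimal block containing two cells also contains every cell of intermediate density. We prove it by moving a single cell and applying the inequality $e^z\ge 1+z$, with no preliminary lemmas. The proof applies to their beta likelihood, whenever it is finite on all blocks, and to their likelihoods for binned and time-to-spill data. It allows any positive nonincreasing prior weight on the number of blocks. The same argument gives two extensions that they stated without proof: cells may hold any number of points, and cells of equal density always share a block.

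## 1. Introduction

Photon arrival times and galaxy positions are examples of point data from which one wants to recover an underlying intensity. The method of [Jackson,Scargle,et.al.(2010)] cuts the data space into $N$ cells and groups these into blocks, each modeled as having constant intensity. A block may be any nonempty set of cells, so the dimension of the space plays no role.

Each cell $c$ has a size $a(c)>0$, a population $n(c)\ge 0$, and a density $d(c)=n(c)/a(c)$. The size $a(B)$ and population $n(B)$ of a set $B$ of cells are obtained by summing. The likelihood of $B$, taken from [Scargle(1998)], is the beta integral

$$
f(B)=\int_0^1 L_B(p)\,dp,\qquad L_B(p)=p^{\,a(B)-n(B)}(1-p)^{\,n(B)}. \tag{1}
$$

For the optimization problem to make sense, this integral must be finite for every block. Whenever we use (1) we therefore assume $a(B)-n(B)>-1$ for all $B$. This is automatic in the underlying Bernoulli model, where $n(c)\le a(c)$. Writing $L_c$ for $L_{\{c\}}$, we have

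$$
L_B=\prod_{c\in B}L_c,\qquad f(\emptyset)=1. \tag{2}
$$

A partition $P$ of the cells into $K$ blocks has the value

$$
V(P)=\pi(K)\prod_{B\in P}f(B), \tag{3}
$$

where the prior weight $\pi$ is positive and nonincreasing. We call $P$ optimal if it maximizes $V$, or equivalently $W=\log V$, over all partitions with any number of blocks. The original theorem has $\pi\equiv1$. The usual geometric penalty on the number of blocks is $\pi(K)=\gamma^K$ with $0<\gamma\le1$.

Our purpose is to give a direct proof that the blocks of an optimal partition occupy disjoint intervals of density.

## 2. Finding Optimal Partitions by Sorting

Suppose the cells are listed as $C_1,\dots,C_N$, that blocks must consist of consecutive cells, and that $\pi(K)=\gamma^K$. Let $w(i)$ be the largest value of $W$ for the first $i$ cells. Considering where the last block begins gives

$$
w(0)=0,\qquad w(i)=\max_{0\le j<i}\big[\,w(j)+\log f(\{C_{j+1},\dots,C_i\})+\log\gamma\,\big]. \tag{4}
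$$

This is the dynamic program of [Jackson,Scargle,et.al.(2005)]. With running totals of sizes and populations, it takes $O(N^2)$ arithmetic operations and evaluations of $\log f$. The intermediate density property shows that, once the cells are sorted by density, the restriction to consecutive blocks loses nothing.

The proof in [Jackson,Scargle,et.al.(2010)] first uses Hölder's inequality to show that $\log f$ is strictly convex in size and population. It then proves two lemmas on convex functions and compares two swaps among three cells. The swaps must preserve the populations of the blocks, so the proof assumes one point per cell.

Related results have a long history. Conditions for an optimal partition to be consecutive appear in [Chakravarty,Orlin,Rothblum(1985)], and conditions for its parts to have disjoint convex or conic hulls in [Barnes,Hoffman,Rothblum(1992)]. Convex subadditive scores are treated in [Pehlivanian,Neill(2023)]. For marginal likelihoods the closest work is [Rajkowski,Noble(2019)], which separates the clusters of a most probable partition in conjugate exponential families. That proof uses strict convexity to place a block total at a vertex of a polytope, and then takes a supporting hyperplane. Applied to (1), these approaches have two stages: establish convexity, then deduce the shape of an optimum from it.

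The proof below writes down the separating function at the outset, as an expected log-likelihood ratio. It borrows two ideas. The first is that a partition which no single move can improve satisfies a nearest-center rule. This is familiar from Hartigan's method for $k$-means [Telgarsky,Vattani(2010)], and [Chou(1991)] gives such a rule for globally optimal partitions under general losses. The second is to bound a ratio of marginal likelihoods by a posterior expectation of a logarithm, as in the analysis of the EM algorithm [Dempster,Laird,Rubin(1977)]. In convex language this is a tangent-plane bound, but obtaining it requires neither the convexity nor the differentiability of $\log f$. Our contribution is the short proof that results from combining the two.

## 3. Intermediate Density Property

We prove the property in the following form.

**The Intermediate Density Property:** *Let $P$ be an optimal partition for the value (3), where the likelihood (1) is finite on all blocks and $\pi$ is positive and nonincreasing. Of any two different blocks of $P$, one has all its cell densities strictly below all the cell densities of the other.*

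In particular, if $C_1$ and $C_3$ lie in a block of $P$ and $d(C_1)\le d(C_2)\le d(C_3)$, then $C_2$ lies in that block. With strict inequalities this is the original statement. With $C_1=C_3$ it says that cells of equal density are never separated. Thus every optimal partition is consecutive in the order of density, however ties are broken. For $\pi(K)=\gamma^K$ with $0<\gamma\le 1$, sorting followed by (4) therefore finds an optimal partition in $O(N^2)$ steps, in any dimension.

The plan is to exhibit an affine function of density that is negative on one block and positive on the other.

**Proof of the Intermediate Density Property:** Let $B$ and $B'$ be different blocks of $P$. Choose $p$ and $q$ independently from the beta distributions $L_B(p)\,dp/f(B)$ and $L_{B'}(q)\,dq/f(B')$. For each cell $c$ put $Z_c=\log\big(L_c(q)/L_c(p)\big)$. By (1),

$$
\mathrm E\,Z_c=a(c)\,\ell(d(c)),\qquad\text{where}\quad
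\ell(t)=(1-t)\,\mathrm E\log\frac qp+t\,\mathrm E\log\frac{1-q}{1-p}. \tag{5}
$$

The expectations are finite, since $x^s\log x$ is integrable near $0$ for $s>-1$.

Let $c\in B$, and form $P'$ by moving $c$ from $B$ to $B'$, discarding $B$ if it becomes empty. The move does not increase the number of blocks, so it does not decrease $\pi$. By independence, (2), and the optimality of $P$,

$$
\mathrm E\,e^{Z_c}
=\frac{f(B\setminus\{c\})}{f(B)}\cdot\frac{f(B'\cup\{c\})}{f(B')}
\le\frac{V(P')}{V(P)}\le1. \tag{6}
$$

Since $L_c$ is continuous and nonconstant, $Z_c\ne0$ with positive probability. The inequality $z<e^z-1$ for $z\neq0$ now gives

$$
a(c)\,\ell(d(c))=\mathrm E\,Z_c<\mathrm E\,e^{Z_c}-1\le0. \tag{7}
$$

So $\ell$ is negative at the density of every cell of $B$. Interchanging $B$ and $B'$ replaces $\ell$ by $-\ell$, so $\ell$ is positive at the density of every cell of $B'$. As $\ell$ is affine, its zero strictly separates the two sets of densities. ∎

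The proof used only that no move of one cell to another existing block improves $P$. The conclusion therefore holds for every such local optimum.

**Binned data.** Here $a(B)$ counts bins, and the likelihood in eq. (33) of [Jackson,Scargle,et.al.(2010)] is

$$
f(B)=\frac{\Gamma(n(B)+1)}{(a(B)+1)^{n(B)+1}}=\int_0^\infty L_B(p)\,e^{-p}\,dp,
\qquad L_B(p)=p^{\,n(B)}e^{-a(B)p}. \tag{8}
$$

Both identities in (2) still hold. Repeat the proof with the measure $e^{-p}dp$ on $(0,\infty)$ in place of $dp$ on $(0,1)$. Then $p$ and $q$ have gamma distributions, which have finite means and finite logarithmic means, and (5) holds with

$$
\ell(t)=\mathrm E(p-q)+t\,\mathrm E\log\frac qp .
$$

The rest of the proof is unchanged.

**Time-to-spill data.** Each cell is now an interval of length $a(c)$ holding $S$ events. The likelihood of a block, eq. (34) of the same paper, is (8) multiplied by $\prod_{c\in B}\big(a(c)^{S-1}/\Gamma(S)\big)$. These factors multiply $V$ by a constant that does not depend on the partition, so the binned case applies.

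**Other value functions.** When each cell holds one point, the original proof also works for convex block values that are not marginal likelihoods. For completeness we record this case, which is not used above. The argument is the original swap, shortened by using supporting lines.

**Proposition:** *Suppose each cell holds one point. For each $n$, let $g(x,n)$ be strictly convex in $x$ on an open interval containing the sizes of all $n$-cell blocks. Let $P$ maximize $\log\pi(K)+\sum_{B\in P}g(a(B),n(B))$, where $\pi$ is any positive weight. If $C_1,C_3$ lie in a block $B$ of $P$ and $d(C_1)<d(C_2)<d(C_3)$, then $C_2\in B$.*

**Proof of the Proposition:** Suppose $C_2$ lies in another block $B'$. Let $s$ and $s'$ be the slopes of supporting lines to $g(\cdot,n(B))$ at $a(B)$ and to $g(\cdot,n(B'))$ at $a(B')$. If $c\in B$ and $\delta=a(C_2)-a(c)\ne0$, then swapping $c$ with $C_2$ changes the objective by an amount strictly greater than $(s-s')\delta$. Optimality forces $(s-s')\delta<0$. This is impossible for both $c=C_1$ and $c=C_3$, which give values of $\delta$ with opposite signs. ∎

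The proposition covers, for instance, the maximum likelihood value $g(x,n)=n\log(n/x)$.

We end with an example showing that, for unequal populations, the hypothesis that $\pi$ is nonincreasing cannot simply be dropped. Let $C_1,C_2,C_3$ have $(a,n)=(5,2),(2,1),(5,3)$, so that their densities increase. For integer data (1) gives $1/f=(a+1)\binom an$, and the five partitions have the following likelihoods.

| Partition | $\prod f(B)$ |
|---|---|
| $\{C_1,C_2,C_3\}$ | $1/12012$ |
| $\{C_1,C_3\},\{C_2\}$ | $1/16632$ |
| $\{C_1,C_2\},\{C_3\}$ | $1/16800$ |
| $\{C_1\},\{C_2,C_3\}$ | $1/16800$ |
| $\{C_1\},\{C_2\},\{C_3\}$ | $1/21600$ |

With $\pi(1)=1$ and $\pi(2)=\pi(3)=2$, the unique optimum is $\{C_1,C_3\},\{C_2\}$, which violates the property.

## 4. Future Work

The main proof needs the freedom to move any cell into any other block, so it does not address partitions into connected blocks. Nor does it improve the running time of (4). It does give an explicit threshold between two optimal blocks, the zero of $\ell$, which depends only on their sizes and populations. It would be worth finding out whether this threshold can be used to prune the search in (4).

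## References

[Barnes,Hoffman,Rothblum(1992)] Barnes, E. R., Hoffman, A. J. and Rothblum, U. G., Optimal partitions having disjoint convex and conic hulls, Mathematical Programming, 54, 1992, 69-86.

[Chakravarty,Orlin,Rothblum(1985)] Chakravarty, A. K., Orlin, J. B. and Rothblum, U. G., Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment, Operations Research, 33, 1985, 820-834.

[Chou(1991)] Chou, P. A., Optimal partitioning for classification and regression trees, IEEE Transactions on Pattern Analysis and Machine Intelligence, 13, 1991, 340-354.

[Dempster,Laird,Rubin(1977)] Dempster, A. P., Laird, N. M. and Rubin, D. B., Maximum likelihood from incomplete data via the EM algorithm, Journal of the Royal Statistical Society, Series B, 39, 1977, 1-38.

[Jackson,Scargle,et.al.(2005)] Jackson, B., Scargle, J. D., et al., An algorithm for optimal partitioning of data on an interval, IEEE Signal Processing Letters, 12, 2005, 105-108.

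[Jackson,Scargle,et.al.(2010)] Jackson, B. W., Scargle, J. D., Cusanza, C., Barnes, D., Kanygin, D., Sarmiento, R., Subramaniam, S. and Chuang, T.-W., Optimal partitions of data in higher dimensions, Proceedings of the Conference on Intelligent Data Understanding, 2010.

[Pehlivanian,Neill(2023)] Pehlivanian, C. A. and Neill, D. B., Efficient optimization of partition scan statistics via the Consecutive Partitions Property, Journal of Computational and Graphical Statistics, 32, 2023, 712-729.

[Rajkowski,Noble(2019)] Rajkowski, Ł. and Noble, J., A note on the geometry of the MAP partition in conjugate exponential Bayesian mixture models, arXiv:1902.01141, 2019.

[Scargle(1998)] Scargle, J. D., Studies in astronomical time series analysis. V. Bayesian blocks, a new method to analyze structure in photon counting data, The Astrophysical Journal, 504, 1998, 405-418.

[Telgarsky,Vattani(2010)] Telgarsky, M. and Vattani, A., Hartigan's method: k-means clustering without Voronoi, Proceedings of AISTATS, PMLR 9, 2010, 820-827.
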